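\documentclass[a4paper,12pt]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{indentfirst}
\usepackage[a4paper,total={160mm,240mm}]{geometry}
\usepackage{url,hyperref}
\hypersetup{colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=black}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\providecommand{\keywords}[1]{\textbf{Keywords.} #1}
\providecommand{\MSC}[1]{\textbf{MSC 2020.} #1}
\newcommand{\F}{\mathbb{F}_q}
\newcommand{\PG}{\mathrm{PG}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}

\begin{document}

\title{Extendability and divisibility of generalized Griesmer codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
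\maketitle

\begin{abstract}
Let $q$ be a power of a prime $p$, and let $C$ be a $q$-ary linear code of dimension greater than $r$ that attains the generalized Griesmer bound for its $r$-th generalized Hamming weight $d_r$. Put $v_r=(q^r-1)/(q-1)$, write $d_r=qv_rs-j$ with $0\le j<qv_r$, and let $\tau$ be the remainder of $-s$ modulo $q$. For odd primes $q$, we determine exactly the pairs $(\tau,j)$ for which every such code becomes an ordinary Griesmer code after $j$ coordinates are added. For these pairs, whose proportion tends to $3/8$ as $q$ grows, the extension is unique and $q^r$-divisible. When $q$ is not prime, the same conclusion holds if $j<q^{r-1}\sqrt q$ and $\tau\le q-q/p$. For $r=1$ and arbitrary $q$, we also show that $C$ extends to a $p$-divisible Griesmer code if $2j<q$ and $j+\tau\le q-q/p$. The proofs rest on a version of the generalized antiGriesmer bound for arbitrary homogeneous polynomials.
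\end{abstract}

\noindent\keywords{generalized Griesmer bound; generalized antiGriesmer bound; divisible code; extension theorem; multiple blocking set; lacunary polynomial}

\medskip
\noindent\MSC{94B05; 94B65; 51E21}

\section{Introduction}\label{sec:introduction}

Let $q$ be a power of a prime $p$, and put $v_r={r\brack 1}_q=(q^r-1)/(q-1)$. All codes in this paper are linear over $\F$ and have no identically zero coordinate. The symbol $[n,k,d]_q$ records the length, the dimension, and the minimum distance.

By the theorem of Griesmer \cite{Griesmer1960} and Solomon and Stiffler \cite{SolomonStiffler1965}, the length of an $[n,k,d]_q$ code is at least $\sum_{i=0}^{k-1}\lceil d/q^i\rceil$, and codes of exactly this length are \textit{Griesmer codes}. Let $d_r$ be the $r$-th generalized Hamming weight \cite{Wei1991}, that is, the least support size of an $r$-dimensional subcode. The corresponding bound, proved in \cite{HellesethKloveYtrehus1992,HellesethKloveLevenshteinYtrehus1995}, is
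\[
n\geq g_q^{(r)}(k,d_r):=d_r+\sum_{i=1}^{k-r}\left\lceil\frac{d_r}{q^iv_r}\right\rceil.
\]
The codes attaining it are the \textit{$r$-th generalized Griesmer codes}; see \cite{KurzLandjevRousseva2026} for constructions. The largest support size $\delta_r$ of an $r$-dimensional subcode satisfies the generalized antiGriesmer bound
\begin{equation}\label{eq:anti}
n\leq a_q^{(r)}(k,\delta_r):=\delta_r+\sum_{i=1}^{k-r}\left\lfloor\frac{\delta_r}{q^iv_r}\right\rfloor,
\end{equation}
which was developed in \cite{ChenXie2025,XieChenDingLi2026,ZhangChenLinLiu2026}. Deng \cite{Deng2026} gave parallel proofs of the two bounds and showed that complementation in a repeated simplex code interchanges them.

Griesmer codes inherit divisibility from their minimum distance. Ward \cite{Ward1998} proved that over $\mathbb{F}_p$ every power of $p$ dividing $d$ divides all weights. His conjecture for arbitrary fields \cite{Ward2001} was studied by Deng, Huang, and Xiang \cite{DengHuangXiang2026} and has been proved by Deng and W.~Zhang \cite{DengZhang2026} and by G.~Zhang \cite{Zhang2026}. These theorems concern $r=1$, and they give no information when $p\nmid d$. Deng \cite[Remark~4.7]{Deng2026} asked whether equality in the generalized bounds forces any divisibility for $r>1$.

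The answer has to allow for puncturing. For an $r$-th generalized Griesmer code of dimension $k>r$, define $s$, $j$, and $\tau$ by
\begin{equation}\label{eq:parameters}
d_r=qv_rs-j,\qquad 0\le j<qv_r,\qquad \tau\equiv-s\pmod q,\qquad 0\le\tau<q.
\end{equation}
Thus, $(\tau,j)$ encodes the residue class of $d_r$ modulo $q^2v_r$. If $j<q^r$, then deleting any $j$ coordinates from a Griesmer code of minimum distance $q^rs$ gives a code with these parameters, and the deletion usually destroys divisibility. The question is whether the missing coordinates can always be restored.

For $r=1$, this is the extendability problem for Griesmer codes. The extension theorems of Hill and Lizak \cite{HillLizak1995}, Maruta \cite{Maruta2004}, and Landjev, Rousseva, and Storme \cite{LandjevRoussevaStorme2016} assume congruence conditions on all the weights, and these must be established separately for the code at hand. General classification theorems for minihypers, such as that of De Beule, Metsch, and Storme \cite{DeBeuleMetschStorme2008}, need only the parameters. However, they require the sum of the base-$q$ digits of $\lceil d/q^{k-1}\rceil q^{k-1}-d$ to be of order at most $\sqrt q$.

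Our aim is to decide extendability from the pair $(\tau,j)$ alone, for every $r$ and in every dimension. If $q$ is an odd prime, the relevant condition is
\begin{equation}\label{eq:prime}
j<\begin{cases}
q^r&\text{if }\tau=0,\\
q^{r-1}\min\{(q+1)/2,\ q-\tau\}&\text{if }\tau\neq0.
\end{cases}
\end{equation}
Theorem~\ref{thm:main} shows that, under \eqref{eq:prime}, every $r$-th generalized Griesmer code arises by deleting $j$ coordinates from a unique Griesmer code, and that the latter is $q^r$-divisible. It also shows that every pair $(\tau,j)$ violating \eqref{eq:prime} occurs for a code with no such extension. The proportion of pairs satisfying \eqref{eq:prime} tends to $3/8$ as $q\to\infty$. If $q$ is not prime, we prove the same extension statement under the condition
\begin{equation}\label{eq:nonprime}
j<q^{r-1}\sqrt q\qquad\text{and}\qquad\tau\le q-q/p.
\end{equation}
Here the bound on $j$ is best possible when $q$ is a square and $\tau\ne0$. For $r=1$, divisibility by $p$ survives beyond this bound. If $2j<q$ and $j+\tau\le q-q/p$, then by Theorem~\ref{thm:mod-p} the code extends to a $p$-divisible Griesmer code.

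After complementation, these results become statements about multiple blocking sets, and several classical theorems are cases of small blocking multiplicity. Multiplicity one gives the theorems of Bruen \cite{Bruen1971} and Blokhuis \cite{Blokhuis1994} in the plane, and the corresponding bounds of Beutelspacher \cite{Beutelspacher1980} and Heim \cite{Heim1997} in higher dimension. The two thresholds $(q+1)/2$ and $q-\tau$ are those found by Ball \cite{Ball1996} for $\tau$-fold blocking sets in planes of prime order. Theorem~\ref{thm:mod-p} is modelled on the $1$ mod $p$ theorem of Sz\H{o}nyi \cite{Szonyi1997} and its versions for small multiple blocking sets \cite{BlokhuisLovaszStormeSzonyi2007,FerretStormeSziklaiWeiner2008}; see \cite{Splitting2026} for recent work on the weighted planar case. The condition $\tau\le q-q/p$ appears, for $j=0$ and $k=r+2$, in the work of Landjev and Vandendriessche \cite{LandjevVandendriessche2012}. In our results neither the dimension nor the blocking multiplicity is bounded, and only the last base-$q$ digit of $s$ matters.

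The higher digits are eliminated by means of the antiGriesmer bound. A code may be viewed as the product of its coordinate forms, and we show that \eqref{eq:anti} holds for every homogeneous polynomial, whether or not it splits into linear factors. We may therefore multiply an extremal code by an auxiliary polynomial and apply the bound to the product. This forces many coefficients of a R\'edei-type polynomial of the code to vanish.

Section~\ref{sec:preliminaries} translates the problem into the language of multisets. Section~\ref{sec:polynomials} proves the antiGriesmer bound for polynomials, and Section~\ref{sec:gap} uses it to obtain the vanishing coefficients. Section~\ref{sec:line} interprets this vanishing on the projective line. Section~\ref{sec:extension} contains the extension theorem and the examples showing its sharpness. Section~\ref{sec:mod-p} treats divisibility by $p$ for $r=1$.

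\section{Preliminaries and notation}\label{sec:preliminaries}

We follow the notation of \cite{Deng2026}. The functions $g_q^{(r)}(k,x)$ and $a_q^{(r)}(k,x)$ are strictly increasing in $x$, and the superscript is omitted when $r=1$. For $r<k$ and $0\le j<qv_r$, the definitions give
\begin{equation}\label{eq:lengths}
\begin{aligned}
a_q^{(r)}(k,qv_rt+j)&=qv_rt+j+a_q(k-r,t)=a_q(k,q^rt)+j,\\
g_q^{(r)}(k,qv_rs-j)&=g_q(k,q^rs)-j.
\end{aligned}
\end{equation}

Let $\cP$ be the point set of $\PG(k-1,q)$. Dimensions of subspaces are vector space dimensions, and a subspace is identified with its set of points. A \textit{multiset} is a function $\cM:\cP\to\mathbb{Z}_{\ge0}$, not necessarily spanning. The \textit{multiplicity} of a set $S$ is $\cM(S)=\sum_{P\in S}\cM(P)$, and $|\cM|=\cM(\cP)$. In sums of multisets, a point or a set of points stands for its characteristic function. The columns of a generator matrix of a code $C$ form a spanning multiset $\cM_C$, and adding coordinates to $C$ means adding points to $\cM_C$.

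For $U\le\F^k$, put $w_\cM(U)=|\cM|-\cM(U^\perp)$, and let $\delta_r(\cM)$ be the maximum of $w_\cM(U)$ over all $U$ of dimension $r$. The numbers $w_\cM(x)=w_\cM(\langle x\rangle)$ with $x\ne0$ are the \textit{weights} of $\cM$. If $\Delta$ divides all of them, then $\cM$ is \textit{$\Delta$-divisible}. For $\dim U=r$, double counting gives
\begin{equation}\label{eq:average}
\sum_{\langle x\rangle\le U}w_\cM(x)=q^{r-1}w_\cM(U).
\end{equation}
We use the same notation for functions $\cP\to\mathbb{Q}$. The non-incidence matrix of points and hyperplanes is invertible over $\mathbb{Q}$, so there is exactly one such function with prescribed rational weights.

Besides the restriction $\cM|_H$ to a subspace $H$, we need the \textit{projection} $\cM_U$. It is the image in $\F^k/U^\perp$ of the part of $\cM$ outside $U^\perp$. Its size is $w_\cM(U)$, and its weights are the $w_\cM(x)$ with $x\in U$. Its point multiplicities are the numbers $w_\cM(U)-w_\cM(U')$, where $U'$ runs over the hyperplanes of $U$.

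The bound \eqref{eq:anti}, in the form $|\cM|\le a_q^{(r)}(k,\delta_r(\cM))$, holds for spanning multisets by \cite[Theorem~3.3]{Deng2026}. It then holds for all multisets, because adding $\cP$ raises both sides by $v_k$. Let $1\le r<k$, $t\ge0$, and $0\le j<qv_r$. We say that $\cM$ has \textit{type $(r,t,j)$} if
\[
|\cM|=a_q(k,q^rt)+j\qquad\text{and}\qquad\delta_r(\cM)\le qv_rt+j.
\]
By \eqref{eq:lengths}, the second condition says that every subspace of codimension $r$ has multiplicity at least
\[
u=a_q(k-r,t).
\]
By \eqref{eq:anti}, some such subspace has multiplicity exactly $u$, and we call these subspaces \textit{minimal}. The spanning multisets of type $(r,t,j)$ thus correspond to the $r$-th generalized antiGriesmer codes with $\delta_r=qv_rt+j$. Whenever a type is given, $\tau$ denotes the remainder of $t$ modulo $q$.

We shall use three consequences of the definition.

\begin{lemma}\label{lem:types}
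\begin{enumerate}
\item If $\cM$ has type $(r,t,j)$, then $\delta_1(\cM)\le q^rt+j$.
\item A multiset $\cM$ has type $(r,t,0)$ if and only if $|\cM|=a_q(k,q^rt)$ and $\delta_1(\cM)=q^rt$.
\item If $\cM$ has type $(r,t,j)$ with $j>0$ and a point $P$ lies in no minimal subspace, then $\cM-P$ is a multiset of type $(r,t,j-1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
In the first part we may assume $r>1$. Let $H$ be a hyperplane, and put $\delta'=\delta_{r-1}(\cM|_H)$. Applying \eqref{eq:anti} in $H$ gives
\[
u\le\cM(H)-\delta'\le a_q\bigl(k-r,\lfloor\delta'/(qv_{r-1})\rfloor\bigr).
\]
Hence, $\delta'\ge qv_{r-1}t$ and $\cM(H)\ge u+qv_{r-1}t=|\cM|-q^rt-j$.

In the second part, one implication follows from the first part and \eqref{eq:anti}. The other follows from \eqref{eq:average}.

For the third part, it suffices to show that $\cM(P)>0$. Otherwise, the projection $\cM_{P^\perp}$ has size $|\cM|$ and satisfies $\delta_r(\cM_{P^\perp})<qv_rt+j$. This contradicts \eqref{eq:anti} in dimension $k-1$.
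\end{proof}

\section{The antiGriesmer bound for polynomials}\label{sec:polynomials}

A \textit{form} is a homogeneous polynomial in $\F[x_1,\ldots,x_k]$. Let $F$ be a nonzero form, and let $U\le\F^k$ have dimension $r$. Write $F$ in the coordinates of a basis whose first $r$ vectors span $U$, and let $w_F(U)$ be its total degree in the first $r$ variables. This number does not depend on the basis, and it is additive under multiplication of forms. Moreover, $w_F(U)<\deg F$ exactly when the restriction $F|_U$ is the zero polynomial. Put $\delta_r(F)=\max_{\dim U=r}w_F(U)$.

For each point $P$, fix a linear form $\ell_P$ with kernel $P^\perp$. The form $F_\cM=\prod_P\ell_P^{\cM(P)}$ has degree $|\cM|$ and satisfies $w_{F_\cM}=w_\cM$. Hence, the following theorem contains \eqref{eq:anti}. For $r=1$, it refines the estimate $n\le q\delta_1/(q-1)$ given by the Schwartz--Zippel lemma with multiplicities \cite{DvirKoppartySarafSudan2013}.

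\begin{theorem}\label{thm:polynomial-bound}
Let $F$ be a nonzero form of degree $n$ in $k$ variables over $\F$. Then $n\le a_q^{(r)}(k,\delta_r(F))$ for every $1\le r\le k$.
\end{theorem}

\begin{proof}
Consider all bases of $\F^k$ and all monomials that occur in $F$ in the corresponding coordinates. Choose a basis and a monomial whose exponent vector $(c_1,\ldots,c_k)$ is lexicographically largest.

Fix $i<k$, and let $B(x_i,x_{i+1})$ be the coefficient of $\prod_{h\ne i,i+1}x_h^{c_h}$ in $F$. This is a nonzero binary form of degree $c_i+c_{i+1}$. By maximality, after any invertible linear change of the two variables $x_i,x_{i+1}$ over $\F$, it has degree at most $c_i$ in the new $x_i$. It is therefore divisible by the $c_{i+1}$-th power of the new $x_{i+1}$. There are $q+1$ pairwise nonproportional choices for this linear form. Hence, $c_i+c_{i+1}\ge(q+1)c_{i+1}$, that is, $c_i\ge qc_{i+1}$.

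It follows that $\delta_r(F)\ge c_1+\cdots+c_r\ge q^iv_rc_{r+i}$ for $1\le i\le k-r$. Since the exponents are integers with sum $n$, the bound follows.
\end{proof}

For an extremal multiset, the theorem gives a criterion for a form to vanish.

\begin{lemma}\label{lem:vanishing}
Let $\cM$ have type $(r,t,j)$. Call a subspace $U$ of dimension $r+1$ \emph{tight} if $w_\cM(U)=v_{r+1}t+j$.
\begin{enumerate}
\item We have $\delta_{r+1}(\cM)\le v_{r+1}t+j$. If $U$ is tight, then $\cM_U$ consists of $t$ copies of $\PG(r,q)$ and $j$ further points.
\item Let $Q$ be a form of degree $m$ with $m+j\le(q-\tau)v_{r+1}$. If $Q|_U=0$ for every tight $U$, then $Q=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\dim U=r+1$, and write $w_\cM(U)=qv_rt+j+c$. Every point has multiplicity at least $c$ in $\cM_U$, so $qv_rt+j+c\ge v_{r+1}c$. Since $v_{r+1}=qv_r+1$ and $j<qv_r$, this gives $c\le t$. The first part follows.

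Suppose that $Q\ne0$, and put $D=v_{r+1}t+j+m-1$. If $U$ is tight, then $w_Q(U)\le m-1$. If not, then $w_\cM(U)\le v_{r+1}t+j-1$. Thus, $\delta_{r+1}(F_\cM Q)\le D$. The hypothesis on $m$ gives $D<v_{r+1}(t-\tau+q)$, and hence $\lfloor D/(qv_{r+1})\rfloor\le\lfloor t/q\rfloor$. Now Theorem~\ref{thm:polynomial-bound} yields
\[
|\cM|+m\le D+\sum_{i=1}^{k-r-1}\left\lfloor\frac{t}{q^i}\right\rfloor=D+u-t=|\cM|+m-1,
\]
which is impossible.
\end{proof}

\section{The gap argument}\label{sec:gap}

For a multiset $\cM$, define forms $e_i$ of degree $i(q-1)$ by
\[
E_\cM(T)=\prod_P\bigl(1-\ell_P^{q-1}T\bigr)^{\cM(P)}=\sum_{i\ge0}e_iT^i.
\]
Up to sign, $e_1$ was used by Ward \cite{Ward2001}, and the whole polynomial by Deng and Zhang \cite{DengZhang2026}, who showed that its first nonconstant coefficients vanish for divisible codes. We need vanishing that starts later. Let $\Delta>1$ be a power of $p$, and let $0\le j<\Delta$. We say that $\cM$ has a \textit{$(j,\Delta)$-gap} if $e_i=0$ for $j<i<\Delta$. In this case, with $E_0=\sum_{i\le j}e_iT^i$, we have
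\begin{equation}\label{eq:truncation}
E_\cM\equiv E_0\quad\text{and}\quad E_\cM'\equiv E_0'\pmod{T^\Delta},
\end{equation}
where the derivatives are taken with respect to $T$. The second congruence uses $p\mid\Delta$.

A gap passes to every projection $\cM_U$, since $E_{\cM_U}$ is the restriction of $E_\cM$ to $U$. At a nonzero vector $x\in\F^k$, the value of $E_\cM$ is $(1-T)^{w_\cM(x)}$. Hence, a multiset with a $(0,\Delta)$-gap is $\Delta$-divisible. Finally, $Z\prod_P(Z^{q-1}-\ell_P^{q-1})$ is a $q$-linearized polynomial in $Z$, because its roots form an $\F$-space \cite[Chapter~1]{Goss1996}. Therefore,
\begin{equation}\label{eq:simplex}
E_\cP\equiv1\pmod{T^{q^{k-1}}}.
\end{equation}

Write $x^q=(x_1^q,\ldots,x_k^q)$. For an indeterminate $S$, we have
\begin{equation}\label{eq:substitution}
\ell_P(x-Sx^q)=\ell_P(x)\bigl(1-\ell_P(x)^{q-1}S\bigr).
\end{equation}
This substitution defines the Steenrod operations of modular invariant theory \cite{Smith1995}. The next lemma comes from the leading term of the Wu formula for these operations, and we include a proof.

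\begin{lemma}\label{lem:wu}
Let $m$ be the largest power of $p$ dividing a positive integer $a$, and suppose that $m<a$. If $e_{a-m}=\cdots=e_{a-1}=0$, then $e_a=0$.
\end{lemma}

\begin{proof}
Put $i=a-m$ and $n=|\cM|$. We may assume that $n\ge a$. In $\mathbb{Z}[z_1,\ldots,z_n]$, let $\sigma_h$ be the coefficient of $T^h$ in $\prod_l(1-z_lT)$, and let $\Phi$ be the coefficient of $T^iS^m$ in
\begin{equation}\label{eq:wu-product}
\prod_{l=1}^n\bigl(1-z_l(1-z_lS)^{q-1}T\bigr).
\end{equation}
The polynomial $\Phi$ is symmetric and homogeneous of degree $a$, and it vanishes when all but $i-1$ of the variables are zero. Hence, $\Phi\equiv c\sigma_a$ modulo the ideal $(\sigma_i,\ldots,\sigma_{a-1})$ for some integer $c$.

To find $c$, let $z_1,\ldots,z_a$ be the complex $a$-th roots of unity, and let the other variables be zero. Then $\prod_l(1-z_lT)=1-T^a$, and the logarithm of \eqref{eq:wu-product} has no terms of total degree less than $a$ in $S$ and $T$. Thus, $\Phi$ equals the coefficient of $T^iS^m$ in this logarithm, and
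\[
\pm c=\frac ai\binom{i(q-1)}{m}=\frac am\,(q-1)\binom{i(q-1)-1}{m-1}.
\]
Since $m\mid i$, Lucas' theorem shows that $p\nmid c$.

Now substitute the forms $\ell_P^{q-1}$, with their multiplicities, for the $z_l$. By \eqref{eq:substitution}, $\Phi$ becomes the coefficient of $S^m$ in $e_i(x-Sx^q)$, which is zero. Hence, $ce_a=0$.
\end{proof}

Lemma~\ref{lem:vanishing} produces a short run of zero coefficients, and Lemma~\ref{lem:wu} prolongs it.

\begin{proposition}\label{prop:gap}
Let $\cM$ have type $(r,t,j)$. If some multiple $b$ of $q^r/p$ satisfies $j<b\le(q-\tau)q^{r-1}$, then $\cM$ has a $(j,q^r)$-gap.
\end{proposition}

\begin{proof}
Let $U$ be tight. By Lemma~\ref{lem:vanishing}(1) and \eqref{eq:simplex}, the polynomial $E_{\cM_U}$ is congruent modulo $T^{q^r}$ to a polynomial of degree $j$. Thus, $e_i|_U=0$ for $j<i<q^r$. If also $i\le b$, then
\[
i(q-1)+j<bq\le(q-\tau)v_{r+1},
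\]
and Lemma~\ref{lem:vanishing}(2) gives $e_i=0$.

For $b<a<q^r$, we use induction on $a$. The largest power $m$ of $p$ dividing $a$ divides $q^r/p$, and hence divides $b$. Therefore, $a-m\ge b>j$, and Lemma~\ref{lem:wu} gives $e_a=0$.
\end{proof}

\section{The projective line}\label{sec:line}

In this section $k=2$. We denote the points by $P_c$, where $c\in\F$, and $P_\infty$, with linear forms $x_1-cx_2$ and $x_2$, respectively. Put $f_\cM(X)=\prod_{c\in\F}(X-c)^{\cM(P_c)}$. For $q>2$, define
\[
\beta=\begin{cases}(q+1)/2&\text{if $q$ is prime},\\ \sqrt q&\text{otherwise.}\end{cases}
\]
We first show that a gap makes $f_\cM$ lacunary.

\begin{lemma}\label{lem:blocks}
If $\cM$ has a $(j,q)$-gap and $|\cM|\equiv j\pmod q$, then $f_\cM(X)=\phi(X,X^q)$ for some $\phi\in\F[X,Y]$ with $\deg_X\phi\le j$.
\end{lemma}

\begin{proof}
Write $f_\cM(X)=\phi(X,X^q)$ with $\deg_X\phi<q$. Set $x_1=x$ and $x_2=1$, work over the field $\F(x)$, and put $y=x^q$ and $X=(x-Ty)/(1-T)$. Since $(x-c)^{q-1}=(y-c)/(x-c)$, we have
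\[
E_\cM(T)=(1-T)^{|\cM|}\frac{f_\cM(X)}{f_\cM(x)},\qquad
\frac1{1-T}=\frac{X-y}{x-y},\qquad \frac T{1-T}=\frac{X-x}{x-y}.
\]
In $\F(x)[[T]]$, the elements $T^q$ and $(X-x)^q=X^q-y$ generate the same ideal. Modulo this ideal,
\[
\phi(X,y)\equiv f_\cM(X)\equiv f_\cM(x)(1-T)^{-j}E_0(T).
\]
The right-hand side is a polynomial in $X$ of degree at most $j<q$, so it equals $\phi(X,y)$. As $y$ is transcendental over $\F$, the lemma follows.
\end{proof}

The case $\deg_Y\phi=1$ of the next lemma belongs to the theory of lacunary polynomials of R\'edei \cite{Redei1973} and Blokhuis \cite{Blokhuis1994}; see also \cite{BlokhuisStormeSzonyi1999}. We need it with no bound on $\deg_Y\phi$. A subscript $X$ denotes the partial derivative.

\begin{lemma}\label{lem:lacunary}
Let $0\ne\phi\in\F[X,Y]$ with $\deg_X\phi\le j<q$, and suppose that $f=\phi(X,X^q)$ splits into linear factors over $\F$. Write $\phi=(Y-X)^c\psi$, where $Y-X$ does not divide $\psi$.
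\begin{enumerate}
\item If $2j<q$, then $\psi_X/\psi\in\F(X)$.
\item If $q>2$ and $j<\beta$, then $\psi=g(X)h(Y)$ for some polynomials $g$ and $h$ over $\F$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $f$ splits, $B=(X^q-X)f'/f$ is a polynomial of degree less than $q$. The polynomial $B\phi-(Y-X)\phi_X$ vanishes at $Y=X^q$. It therefore equals $(X^q-Y)\rho$ for a polynomial $\rho$ with $\deg_X\rho<j$. Thus,
\[
B\phi=A+X^q\rho,\qquad\text{where }A=(Y-X)\phi_X-Y\rho\text{ and }\deg_XA\le j.
\]
Let a tilde indicate that $Y$ is replaced by a new indeterminate. Eliminating $B$ gives
\[
A\tilde\phi-\tilde A\phi=-X^q(\rho\tilde\phi-\tilde\rho\phi).
\]
If $2j<q$, then the left-hand side has degree less than $q$ in $X$, so both sides vanish. Hence, $R=\rho/\phi$ lies in $\F(X)$, and
\[
-c+(Y-X)\frac{\psi_X}{\psi}=(Y-X)\frac{\phi_X}{\phi}=B-(X^q-X)R+(Y-X)R.
\]
Setting $Y=X$ gives $B-(X^q-X)R=-c$. Therefore, $\psi_X/\psi=R$, which proves the first part.

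If $q$ is an odd prime, then $j<\beta$ means $2j<q$. By the first part, all nonzero coefficients of $\psi$, viewed as a polynomial in $Y$, have the same logarithmic derivative. Their degrees are less than $p$, so they are proportional, as required.

Finally, let $j<\sqrt q$. Suppose that $\psi$ has an irreducible factor $\chi$ with $m=\deg_X\chi\ge1$ and $a=\deg_Y\chi\ge1$. The polynomial $f_1=\chi(X,X^q)$ splits over $\F$, and each of its roots $\alpha$ is a root of the nonzero polynomial $\chi(X,X)$. We have $f_1\equiv\chi(X,\alpha)$ modulo $(X-\alpha)^q$, and $\chi(X,\alpha)\ne0$ by irreducibility. Hence, $\alpha$ has multiplicity at most $m$, and
\[
\deg f_1\le m\deg\chi(X,X).
\]
If $X^mY^a$ occurs in $\chi$, this reads $aq+m\le m(a+m)$. Otherwise, it gives $aq\le m(a+m-1)$. In both cases $a(q-m)\le m(m-1)$, so $q\le m^2\le j^2$, a contradiction.
\end{proof}

We can now account for a long gap by a small multiset.

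\begin{proposition}\label{prop:line}
Let $q>2$, and let $\Delta\ge q$ be a power of $p$. Suppose that a multiset $\cM$ in $\PG(1,q)$ has a $(j,\Delta)$-gap with $j<\beta\Delta/q$. Then there is a multiset $\cJ$ with $|\cJ|\le j$ such that $w_\cJ(x)\equiv w_\cM(x)\pmod\Delta$ for all $x\neq0$.
\end{proposition}

\begin{proof}
We use induction on $\Delta$. Let $\Delta=q$. Adding $\cP$ to $\cM$ changes neither the gap nor the weights modulo $q$, so we may assume that $|\cM|\equiv j\pmod q$. Lemmas~\ref{lem:blocks} and~\ref{lem:lacunary} give
\[
f_\cM=(X^q-X)^cg(X)h(X)^q,\qquad c+\deg g\le j.
\]
For $\alpha\in\F$, let $\cJ(P_\alpha)$ be the multiplicity of $\alpha$ as a root of $g$, and put $\cJ(P_\infty)=j-c-\deg g$. Since $\cM(P_\infty)=|\cM|-\deg f_\cM\equiv j-\deg g$, we have $\cM\equiv c\cP+\cJ\pmod q$ at every point. Thus, $\cJ$ has the required properties.

Now let $\Delta\ge pq$. If $p$ is odd, then $j<2\Delta/3$ and $q\le\Delta/3$. If $p=2$, then $j<\Delta/2$ and $q\le\Delta/2$. In either case $j+q<\Delta$. Write $E_\cM'/E_\cM=N/E_\cP$, where $N$ is a polynomial in $T$ of degree at most $q$. By \eqref{eq:truncation},
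\[
E_0'E_\cP\equiv E_0N\pmod{T^\Delta}.
\]
Both sides have degree at most $j+q$, so $E_0'/E_0=E_\cM'/E_\cM$. Hence, for each point $P$, the multiplicity of the factor $1-\ell_P^{q-1}T$ in $E_0$ is congruent to $\cM(P)$ modulo $p$.

Write $\cM=\cJ_0+p\cM_1$, where all multiplicities of $\cJ_0$ are less than $p$. Then $E_{\cJ_0}$ divides $E_0$. The quotient has degree at most $j-|\cJ_0|$ and is congruent to $E_{\cM_1}^p$ modulo $T^\Delta$. Therefore, $\cM_1$ has a $(j_1,\Delta/p)$-gap with $j_1=\lfloor(j-|\cJ_0|)/p\rfloor$. The induction hypothesis provides a multiset $\cJ_1$ for $\cM_1$, and we take $\cJ=\cJ_0+p\cJ_1$.
\end{proof}

\section{The extension theorem and its sharpness}\label{sec:extension}

\subsection{Removing points}

We return to arbitrary $k>r$. Given $\cM$, let $\cR:\cP\to\mathbb{Q}$ be the function whose weights are the remainders of the weights of $\cM$ modulo $q^r$. This is the candidate for the multiset to be removed, although it is not yet known to be integral or nonnegative. Proposition~\ref{prop:line} controls its restrictions to hyperplanes.

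\begin{lemma}\label{lem:remainder}
Let $q>2$, and suppose that $\cM$ has a $(j,q^r)$-gap with $j<\beta q^{r-1}$. Let $H=x^\perp$ be a hyperplane. Then every weight of $\cR|_H$ is an integer between $0$ and $j-w_\cR(x)$, and it is congruent modulo $q^{r-1}$ to the corresponding weight of $\cM|_H$.
\end{lemma}

\begin{proof}
The weights of $\cR|_H$ are the numbers $w_\cR(U)-w_\cR(x)$, where $U$ is a two-dimensional subspace containing $x$. Apply Proposition~\ref{prop:line} to $\cM_U$. The weights of the resulting multiset $\cJ$ lie between $0$ and $j<q^r$, so they are the weights of $\cR_U$. Hence, $\cR_U=\cJ$, and $w_\cR(U)=|\cJ|$ is an integer between $w_\cR(x)$ and $j$. By \eqref{eq:average}, the number $q(w_\cM(U)-w_\cR(U))$ is divisible by $q^r$. This gives the congruence.
\end{proof}

The following is the antiGriesmer form of our main result.

\begin{theorem}\label{thm:removal}
Let $\cM$ have type $(r,t,j)$. Suppose that $q$ is an odd prime and \eqref{eq:prime} holds, or that $q$ is not prime and \eqref{eq:nonprime} holds. Then there is exactly one multiset $\cJ\le\cM$ such that $\cM-\cJ$ has type $(r,t,0)$. Moreover, $\cM-\cJ$ is $q^r$-divisible.
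\end{theorem}

\begin{proof}
In both cases $\tau\le q-q/p$, so Proposition~\ref{prop:gap} shows that every multiset of type $(r,t,0)$ is $q^r$-divisible. If $\cJ$ exists, then $|\cJ|=j<q^r$, and hence $\cJ=\cR$. It remains to prove existence.

Suppose first that $j<\beta q^{r-1}$. The hypotheses then have the form $j<\kappa q^{r-1}$, where $\kappa$ depends only on $q$ and $\tau$. We use induction on $r$ and, for fixed $r$, on $j$. We may assume that $j>0$. Proposition~\ref{prop:gap} applies with $b=(q-\tau)q^{r-1}$ if $q$ is prime, and with $b=q^r/p$ otherwise. Thus, $\cM$ has a $(j,q^r)$-gap.

We claim that $\cR$ vanishes at every point of every minimal subspace $W$. Since $w_\cM(W^\perp)=qv_rt+j$, equation \eqref{eq:average} and Lemma~\ref{lem:types}(1) give a nonzero $x\in W^\perp$ with
\[
w_\cM(x)=q^rt+j-j',\qquad 0\le j'\le\frac{v_{r-1}}{v_r}\,j\le\frac jq.
\]
The hyperplane $H=x^\perp$ contains $W$, and $w_\cR(x)=j-j'$. By Lemma~\ref{lem:remainder}, the weights of $\cR|_H$ lie between $0$ and $j'$. If $r=1$, then $j'=0$, so $\cR|_H=0$.

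If $r>1$, then $\cM(H)=u+qv_{r-1}t+j'$, so $\cM|_H$ has type $(r-1,t,j')$. By induction, $\cM|_H=\cN+\cJ'$, where $\cN$ has type $(r-1,t,0)$ and is $q^{r-1}$-divisible. The weights of $\cJ'$ and of $\cR|_H$ lie between $0$ and $j'<q^{r-1}$, and by Lemma~\ref{lem:remainder} they agree modulo $q^{r-1}$. Hence, $\cR|_H=\cJ'$. Since $\cN(W)\ge u=\cM(W)$, the multiset $\cJ'$ vanishes on $W$. This proves the claim.

Next, $\cR\ne0$. Otherwise, $\cM$ would be $q^r$-divisible, and Lemma~\ref{lem:types}(1) would give $\delta_1(\cM)\le q^rt$. By \eqref{eq:anti}, this is incompatible with $|\cM|>a_q(k,q^rt)$. Choose a point $P$ with $\cR(P)\ne0$. By the claim and Lemma~\ref{lem:types}(3), $\cM-P$ is a multiset of type $(r,t,j-1)$, and the induction on $j$ applies.

In the only remaining case, $q$ is prime, $\tau=0$, and $j<q^r$. If $k=r+1$, then $\cM\ge t\cP$, and $t\cP$ has type $(r,t,0)$. If $k>r+1$, then $\cM$ has type $(r+1,t/q,j)$ by Lemma~\ref{lem:vanishing}(1). Because $j<q^r$, the case already proved applies to this type, whatever the remainder of $t/q$ modulo $q$. By Lemma~\ref{lem:types}(2), the types $(r+1,t/q,0)$ and $(r,t,0)$ describe the same multisets.
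\end{proof}

\subsection{Sharpness}

The examples are obtained from planar blocking multisets by the usual cone construction; compare \cite{Beutelspacher1980,Heim1997}.

\begin{proposition}\label{prop:sharp}
Let $r\ge1$, $0\le\tau<q$, and $0\le j<qv_r$. Suppose that $q$ is an odd prime and \eqref{eq:prime} fails, or that $q$ is a square, $\tau\ne0$, and $j\ge q^{r-1}\sqrt q$. Then, for some $k$ and some $t\equiv\tau\pmod q$, there is a multiset of type $(r,t,j)$ containing no multiset of type $(r,t,0)$.
\end{proposition}

\begin{proof}
Let $\tau\ne0$. We take $t=\tau$ and $k=r+2$, so that type $(r,\tau,j)$ means size $\tau v_{r+1}+j$ and multiplicity at least $\tau$ on every line. A multiset $\cN$ of type $(r,\tau,0)$ has a point of multiplicity zero, since $|\cN|<v_{r+2}$. Each of the $v_{r+1}$ lines through such a point has multiplicity exactly $\tau$. In particular, all point multiplicities of $\cN$ are at most $\tau$.

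We begin with $r=1$ and $j\ge\beta$. Let $\cB_0$ be a projective triangle if $q$ is an odd prime, and a Baer subplane if $q$ is a square. This is a minimal blocking set of size $q+1+\beta$ \cite[Chapter~13]{Hirschfeld1998}. Choose a line $L$ meeting $\cB_0$ in at least two points, let $O\in L\cap\cB_0$, and put
\[
\cB_1=\cB_0+(\tau-1)L,\qquad\cB=\cB_1+(j-\beta)O.
\]
Then $\cB$ has type $(1,\tau,j)$. If $\cN\le\cB$ has type $(1,\tau,0)$, then $\cN\le\cB_1$, because $\cB_1(O)=\tau$. Since $\cB_0$ is minimal and $|\cB_0|<2(q+1)$, every point of the plane lies on a tangent to $\cB_0$. Tangents have multiplicity $\tau$ in $\cB_1$. Hence, $\cN=\cB_1$, which has the wrong size.

Next, let $r=1$, let $q$ be prime, and let $q-\tau\le j<\beta$. Then $2\le q-j\le\tau$. Take the sum of $q-j$ distinct lines $L_i$ through a point $O$, with positive coefficients $c_i$ whose sum is $\tau$. Subtract $O$ once, and add a point other than $O$ on each of the remaining $j+1$ lines through $O$. The result $\cB$ has type $(1,\tau,j)$. Suppose that $\cN\le\cB$ has type $(1,\tau,0)$. The remaining lines have multiplicity $\tau$ in $\cB$, so $\cN(O)=\tau-1$. By Proposition~\ref{prop:gap}, $\cN$ is $q$-divisible, so $\cN(L_i)\equiv\tau\pmod q$. As $\cB(L_i)=c_iq+\tau-1$, we get $\cN(L_i)\le(c_i-1)q+\tau$. Counting on the lines through $O$ gives the contradiction
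\[
|\cN|\le(\tau-1)+(q+1)+q(\tau-q+j)<\tau(q+1).
\]

For $r>1$, put $b=\min\{\lfloor j/q^{r-1}\rfloor,q-1\}$, and place the example $\cB$ of type $(1,\tau,b)$ in a plane $\pi$. Let $V$ be a complement of $\pi$. Give each point of $V$ multiplicity $\tau$, and give every other point the multiplicity in $\cB$ of its projection from $V$ to $\pi$. Then add $j-bq^{r-1}$ copies of a point of $V$. Every line meets $V$ or projects onto a line, so this multiset has type $(r,\tau,j)$. Suppose that it contains $\cN$ of type $(r,\tau,0)$. As $|\cB|<v_3$, some point of $\pi$ has multiplicity zero. The lines of $\pi$ through this point show that $\cN|_\pi\le\cB$ has type $(1,\tau,0)$, a contradiction.

Finally, let $q$ be prime, $\tau=0$, and $j\ge q^r$. Take the example of type $(r+1,q-1,j)$ in dimension $k=r+3$. Its lines have multiplicity at least $q-1$. Hence, each plane has multiplicity at least $q^2-1=a_q(3,q^2-q)$, whether or not it contains a point of multiplicity zero. The example therefore also has type $(r,q^2-q,j)$. By Lemma~\ref{lem:types}(2), it contains no multiset of type $(r,q^2-q,0)$.
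\end{proof}

\subsection{Generalized Griesmer codes}

Complementation turns the preceding results into statements about codes.

\begin{theorem}\label{thm:main}
Let $r\ge1$, and define $s$, $j$, and $\tau$ by \eqref{eq:parameters}.
\begin{enumerate}
\item Let $C$ be an $r$-th generalized Griesmer code of length $n$ and dimension $k>r$. Suppose that $q$ is an odd prime and \eqref{eq:prime} holds, or that $q$ is not prime and \eqref{eq:nonprime} holds. Then there is exactly one multiset $\cJ$ of $j$ points such that $\cM_C+\cJ$ defines a Griesmer code. This code has parameters $[n+j,k,q^rs]_q$ and is $q^r$-divisible.
\item If $q$ is an odd prime, then every pair $(\tau,j)$ violating \eqref{eq:prime} occurs for an $r$-th generalized Griesmer code that admits no such $\cJ$. If $q$ is a square, the same holds for every pair with $\tau\ne0$ and $j\ge q^{r-1}\sqrt q$.
\end{enumerate}
\end{theorem}

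\begin{proof}
Let $\lambda$ be a multiple of $q$, and let a code $C$ and a multiset $\cM$ be related by $\cM_C+\cM=\lambda\cP$. Put $t=\lambda q^{k-r-1}-s$, so that $t\equiv\tau\pmod q$. As in \cite[Section~4]{Deng2026}, we have
\[
d_r(C)+\delta_r(\cM)=\lambda q^{k-r}v_r,\qquad g_q(k,q^rs)+a_q(k,q^rt)=\lambda v_k.
\]
By \eqref{eq:lengths}, $C$ is an $r$-th generalized Griesmer code with $d_r=qv_rs-j$ if and only if $\cM$ has type $(r,t,j)$.

In this situation, a Griesmer code of length $n+j=g_q(k,q^rs)$ and dimension $k$ has minimum distance $q^rs\le\lambda q^{k-1}$. The largest point multiplicity of a Griesmer code is $\lceil d/q^{k-1}\rceil$ \cite[Theorem~6.4]{Deng2026}, which here is at most $\lambda$. Hence, by Lemma~\ref{lem:types}(2), a multiset $\cJ$ of size $j$ extends $C$ to a Griesmer code if and only if $\cJ\le\cM$ and $\cM-\cJ$ has type $(r,t,0)$.

For the first part, choose $\lambda$ with $\lambda\cP\ge\cM_C$ and apply Theorem~\ref{thm:removal}, noting that $\lambda\cP$ is $q^r$-divisible. For the second, take $\cM$ from Proposition~\ref{prop:sharp} and choose $\lambda$ larger than all its point multiplicities.
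\end{proof}

In particular, the existence problem for the generalized bound reduces in this range to the classical one.

\begin{corollary}\label{cor:existence}
Let $k>r$ and $s\ge1$, and suppose that $q$, $\tau$, and $j$ satisfy the hypothesis of Theorem~\ref{thm:main}(1). Then an $r$-th generalized Griesmer code of dimension $k$ with $d_r=qv_rs-j$ exists if and only if a $[g_q(k,q^rs),k,q^rs]_q$ code exists. Every weight of such a generalized Griesmer code is congruent modulo $q^r$ to one of $0,-1,\ldots,-j$.
\end{corollary}

\begin{proof}
The necessity and the congruence follow from Theorem~\ref{thm:main}. Conversely, a code of minimum distance $q^rs$ has $d_r\ge qv_rs$ by \eqref{eq:average}. Deleting $j<q^r$ coordinates preserves its dimension and lowers $d_r$ by at most $j$. Equality then follows from \eqref{eq:lengths} and the generalized Griesmer bound.
\end{proof}

\section{Divisibility by the characteristic}\label{sec:mod-p}

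Baer subplanes show that divisibility by $q$ can fail once $j$ reaches $\sqrt q$. For $r=1$, we now obtain divisibility by $p$ for $j$ up to $q/2$. Put
\[
A=-e_1=\sum_P\cM(P)\ell_P^{q-1}.
\]
The value of $A$ at a nonzero vector $x\in\F^k$ is $w_\cM(x)$ modulo $p$. Let $I$ be the ideal $(x_1^q,\ldots,x_k^q)$, which does not depend on the choice of coordinates. We first attach a form of degree $j$ to each minimal hyperplane.

\begin{lemma}\label{lem:multiplier}
Let $\cM$ have type $(1,t,j)$ and a $(j,q)$-gap, where $0<2j<q$. For every minimal hyperplane $y^\perp$, there is a form $G$ of degree $j$ such that $G(y)\ne0$ and $AG\in I$.
\end{lemma}

\begin{proof}
Choose coordinates $x=(X,z)$, with $z=(x_2,\ldots,x_k)$, in which $y=(1,0)$. Scale the forms $\ell_P$ with $P\notin y^\perp$ so that $\ell_P(y)=1$. Their product $f(X,z)$, taken with multiplicities, is monic of degree $qt+j$ in $X$. Let $G$ be the quotient of $f$ on division by $X^{qt}$. It is a form of degree $j$ with $G(y)=1$.

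Fix a nonzero $z\in\F^{k-1}$, and put $U=\langle y,(0,z)\rangle$. In the notation of Section~\ref{sec:line}, $f(X,z)=f_{\cM_U}(X)$. Add $c$ copies of the projective line to $\cM_U$, where $|\cM_U|+c\equiv j\pmod q$. Lemma~\ref{lem:blocks} gives
\[
(X^q-X)^cf(X,z)=\phi(X,X^q),\qquad\deg_X\phi\le j.
\]
Since $j<q-1$, the leading coefficient of $\phi$ as a polynomial in $Y$ is $G(X,z)$. This has degree $j$, so $Y-X$ does not divide $\phi$. By Lemma~\ref{lem:lacunary}(1) and comparison of leading coefficients, $\phi_X/\phi=G_X/G$. Using $(X-\alpha)^{q-1}=1+(X^q-X)/(X-\alpha)$ for $\alpha\in\F$, we obtain
\[
A(X,z)=|\cM_U|+(X^q-X)\frac{f_X}{f}=j+(X^q-X)\frac{G_X}{G}.
\]
By Euler's identity, the form $AG-\sum_ix_i^q\,\partial G/\partial x_i$ therefore vanishes identically in $X$ for every nonzero $z\in\F^{k-1}$. Its coefficients with respect to $X$ are forms vanishing on $\F^{k-1}$. Such a form of degree $m$ is a combination of the polynomials $x_i^q-x_i$ with coefficients of degree at most $m-q$. Taking the terms of degree $m$ shows that it lies in $I$. Hence, $AG\in I$.
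\end{proof}

If $A\ne0$, these forms have a common linear factor, and it gives a removable point.

\begin{proposition}\label{prop:removable}
Under the hypotheses of Lemma~\ref{lem:multiplier}, either $\cM$ is $p$-divisible or some point lies in no minimal hyperplane.
\end{proposition}

\begin{proof}
We may assume that $A\ne0$. For $G$ as in Lemma~\ref{lem:multiplier}, write $AG=\sum_ix_i^q\theta_i$ with forms $\theta_i$ of degree $j-1$. If $\tilde G$ and $\tilde\theta_i$ belong to another minimal hyperplane, then $\sum_ix_i^q(\theta_i\tilde G-\tilde\theta_iG)=0$. The brackets have degree $2j-1<q$, so each of them is zero. Thus, the fractions $\theta_i/G$ do not depend on the hyperplane. Let $G_0$ be their least common denominator, and write $\theta_i/G=\eta_i/G_0$. Then
\begin{equation}\label{eq:lowest-terms}
AG_0=\sum_ix_i^q\eta_i,\qquad\gcd(G_0,\eta_1,\ldots,\eta_k)=1.
\end{equation}
The nonzero $\eta_i$ have degree $\deg G_0-1$, so $1\le\deg G_0\le j$. Also, $G_0(y)\ne0$ for every minimal hyperplane $y^\perp$. It is therefore enough to show that $G_0$ has a factor $\ell_P$.

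Put $x'=x-Tx^q$. By \eqref{eq:substitution} and \eqref{eq:truncation},
\[
A(x')\equiv\sum_P\frac{\cM(P)\ell_P^{q-1}}{1-\ell_P^{q-1}T}=-\frac{E_\cM'}{E_\cM}\equiv-\frac{E_0'}{E_0}\pmod{T^q}.
\]
Substitute $x'$ into \eqref{eq:lowest-terms}, and note that $(x')^q\equiv x^q\pmod{T^q}$. We obtain
\begin{equation}\label{eq:log-identity}
-E_0'(T)\,G_0(x')=E_0(T)\sum_ix_i^q\eta_i(x'),
\end{equation}
at first modulo $T^q$. Both sides have degree at most $2j-1$ in $T$, so this is an identity in $\F[x_1,\ldots,x_k,T]$.

Suppose that $G_0$ has an irreducible factor $K$ of degree greater than one. Let $\Omega$ be the field of fractions of $\F[x_1,\ldots,x_k]/(K)$, and let $\xi\in\Omega^k$ be the image of $x$. The coordinates of $\xi$ are linearly independent over $\F$. In \eqref{eq:log-identity}, substitute
\[
x=\sum_{h\ge0}T^{v_h}\xi^{q^h}\in\Omega[[T]]^k.
\]
Then $x'=\xi$, so the left-hand side vanishes, while $E_0(T)$ becomes a power series with constant term $1$. Hence, $\sum_i\eta_i(\xi)\xi_i^{q^h}=0$ for all $h\ge1$. The Moore matrix $(\xi_i^{q^h})_{1\le h,i\le k}$ is nonsingular \cite[Chapter~1]{Goss1996}. Thus, $K$ divides every $\eta_i$, contrary to \eqref{eq:lowest-terms}. All irreducible factors of $G_0$ over $\F$ are therefore linear.
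\end{proof}

Repeating the removal gives the last result.

\begin{theorem}\label{thm:mod-p}
Let $C$ be an $[n,k,d]_q$ Griesmer code with $k\ge2$, and write $-d\equiv q\tau+j\pmod{q^2}$ with $0\le j,\tau<q$. Suppose that $2j<q$ and that the interval $(j,q-\tau]$ contains a multiple of $q/p$, as is the case when $j+\tau\le q-q/p$. Then $C$ is obtained from a $p$-divisible Griesmer code of dimension $k$ by deleting at most $j$ coordinates.
\end{theorem}

\begin{proof}
As in the proof of Theorem~\ref{thm:main}, the complement $\cM=\lambda\cP-\cM_C$ has type $(1,t,j)$ with $t\equiv\tau\pmod q$. Choose $\cN\le\cM$ of type $(1,t,j')$ with $j'\ge0$ as small as possible. By Proposition~\ref{prop:gap}, $\cN$ has a $(j',q)$-gap. If $j'=0$, then $\cN$ is $q$-divisible. If $j'>0$, then every point lies in a minimal hyperplane of $\cN$ by Lemma~\ref{lem:types}(3), so $\cN$ is $p$-divisible by Proposition~\ref{prop:removable}. In both cases $\lambda\cP-\cN$ defines the required code.
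\end{proof}

\end{document}
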